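# The Exact Value of Subspace Adaptation in Communication-Efficient Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSC-Muon obtains an $r/n$ fraction of Muon's descent from an $r\times r$ projection of the momentum, but it chooses that projection after a full-size transmission. We ask what fraction can be guaranteed when the numbers used to choose the subspace are also counted. For an $n\times n$ momentum and a total of $r^2$ linear measurements, with $\sqrt n\ll r\ll n$, the answer is $(1+o(1))\,r/n$. A staged block orthogonalization attains this value without a full-size transmission, and no adaptive protocol exceeds it. If all measurements are chosen in advance, the answer is $(8/(3\pi)+o(1))\,r/n$. Both impossibility results allow arbitrary linear messages and arbitrary decoders. Adaptation therefore saves a factor of $9\pi^2/64\approx1.39$ in message length at equal worst-case descent. We determine the corresponding constants for every fixed aspect ratio and derive convergence bounds.

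## 1 Introduction

Muon moves along the polar factor of a momentum matrix $M\in\mathbb R^{m\times n}$ (Jordan et al., 2024). This direction maximizes $\langle M,O\rangle$ over $\|O\|_{\rm op}\le1$, with value $\|M\|_*$. In distributed training, $M$ is an average over workers. Shared linear projections commute with this average, so the server can measure $M$ without receiving all of it.

AdaSC-Muon (Anonymous, 2026) transmits a core $Q_L^\top MQ_R\in\mathbb R^{r\times r}$. Its analysis starts from the fact that the leading singular bases retain at least $r/n$ of the nuclear norm. These bases come from periodic transmissions with $mn$ entries. This leaves a question: how much of the guarantee is due to the core, and how much to adapting the bases?

**Our approach.** We charge every transmitted number to one budget and optimize over all linear protocols. We solve this problem asymptotically, including the leading constant, with and without adaptation. Our contributions are the following.

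- With $k$ measurements chosen in advance, the optimal fraction is asymptotic to $\kappa(n/m)\sqrt{k/(mn)}$. Here $\kappa$ is the mean singular value under the Marchenko–Pastur law (Theorem 1).
- With adaptive measurements, it is asymptotic to $\sqrt{k/(mn)}$. A dimension-independent number of rounds comes within any fixed relative error (Theorem 2).
- For square matrices, the resulting optimizers reduce the factor $(n/r)^3$ in the stochastic iteration bound of AdaSC-Muon to $(n/r)^2$, without full-momentum corrections (Proposition 1).

**Table 1.** Worst-case fraction of $\|M\|_*$ retained for $m=n$ and $\sqrt n\ll r\ll n$.

| Message | Numbers per worker | Fraction |
|---|---|---|
| Factors of rank $r^2/n$ | order $r^2$ | at most $(r/n)^2$ |
| Core in random bases | $r^2$ | at most $(r/n)^{3/2}$ |
| Core in leading singular bases | $r^2$, after $n^2$ for the bases | $r/n$ |
| **Best one-round protocol** | $r^2$ | $(8/(3\pi)+o(1))\,r/n$ |
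| **Best adaptive protocol** | $r^2$ | $(1+o(1))\,r/n$ |

The first two rows follow by taking $M$ orthogonal. A rank-$\rho$ direction then gains at most $\rho$, and a random core has expected nuclear norm at most $r^{3/2}/\sqrt n$.

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Subspace and block Muon.** Besides AdaSC-Muon, FedSubMuon uses two-sided cores (Chen et al., 2026). Dion and Orth-Dion communicate low-rank factors (Ahn et al., 2025; Nakamori et al., 2026). DRAM mixes principal and random directions, with a retention guarantee at most linear in the rank fraction (Bai et al., 2026). MuonBP orthogonalizes shards separately (Khaled et al., 2026). EF21-Muon accumulates compressed differences across iterations (Gruntkowska et al., 2026). These works analyze particular methods and do not optimize over the choice of measurements.

**Sketching the nuclear norm.** Harrow et al. (2011) study trace-norm contraction under a random rotation followed by a partial trace. Their estimates already contain the scale $r/n$. Li and Woodruff (2017) study bilinear embeddings of Schatten norms. Yang (2026) determines, up to logarithmic factors, how many nonadaptive measurements are needed to estimate $\|M\|_*$. That proof also uses Haar singular vectors, Gaussian smoothing, and integration by parts on the orthogonal group. Kacham and Woodruff (2023) give lower bounds for adaptive matrix recovery. Our task is to produce a direction, and we seek exact constants. We know of no earlier determination of either constant.

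**Random matrix tools.** The constant $8/(3\pi)$ also appears in Gaussian rounding over the orthogonal group (Bandeira et al., 2016). Our resolvent estimate is a trace version of the intrinsic freeness argument of Bandeira et al. (2023). The selection rule and determinant argument in Lemma 4 follow the online PCA method of Karnin and Liberty (2015).

### 2.2 Preliminaries

**Matrix notation.** Throughout, $n\le m$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Singular values $\sigma_i(A)$ are in decreasing order, and $\|A\|_{S_q}$ is the Schatten norm. We use the compact polar factor, with $\operatorname{polar}(0)=0$. A *frame* is a matrix with orthonormal columns. The letter $C$ without a subscript denotes an absolute constant.

**Linear protocols.** A protocol with budget $k$ observes at most $k$ real numbers $\langle A_t,M\rangle$. Each is obtained by averaging one number per worker. The queries $A_t$ in a round may depend on shared randomness and on the answers from earlier rounds. An arbitrary measurable decoder then outputs $O$ with $\|O\|_{\rm op}\le1$. The *retention* of the protocol is
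$$
\inf_{M\ne0}\frac{\mathbb E\langle M,O\rangle}{\|M\|_*}.
$$
Let $\gamma_1$ and $\gamma_\infty$ be the suprema of the retention over protocols with one round and with any number of rounds. All limits are taken in the regime
$$
n/m\to\lambda\in(0,1],\qquad k/n\to\infty,\qquad p:=k/(mn)\to0. \tag{1}
$$

**The constant $\kappa$.** Let $\mathrm{MP}_\lambda$ be the Marchenko–Pastur law with ratio $\lambda$ and mean one. By its Stieltjes equation, $u_\lambda(t)=\int x/(x+t^2)\,d\mathrm{MP}_\lambda(x)$ is the root in $(0,1)$ of
$$t^2u=(1-u)(1-\lambda u).$$
Consequently,
$$
\kappa(\lambda):=\int\sqrt x\,d\mathrm{MP}_\lambda
=\frac2\pi\int_0^\infty u_\lambda(t)\,dt
=\frac2\pi\int_0^1\sqrt{\frac{(1-u)(1-\lambda u)}u}\,du. \tag{2}
$$
In particular, $\kappa(\lambda)\ge\kappa(1)=8/(3\pi)$ and $\kappa(\lambda)\ge\sqrt{1-\lambda}$.

## 3 Optimal Shared Subspaces

### 3.1 Algorithm Description

A square random core has uneven singular values, so its nuclear norm is smaller than its Frobenius norm would permit. A tall core has nearly equal singular values, but it occupies many rows. Once a tall core has been measured, however, its update uses only a few directions among those rows. The others can be reused in the next round.

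> **Algorithm 1: Staged block orthogonalization**
>
> **Input:** integers $d,a,s,w,R$ with $da\le m$, $dRw\le n$, $w\le s$, and $a\ge s+(R-1)w$.
>
> From a shared seed, draw independent Haar orthogonal matrices of orders $m$ and $n$. Take disjoint column groups $U_i\in\mathbb R^{m\times a}$ and $V_{ij}\in\mathbb R^{n\times w}$ from them, for $i\le d$ and $j\le R$.
>
> **For** rounds $j=1,\dots,R$, and all blocks $i$ in parallel:
> 1. Using only the data of block $i$ from earlier rounds, choose an $m\times s$ frame $S_{ij}$ in $\operatorname{range}(U_i)$ orthogonal to the ranges of $O_{i1},\dots,O_{i,j-1}$.
> 2. Average the workers' cores to obtain $B_{ij}=S_{ij}^\top MV_{ij}$, and broadcast it.
> 3. Set $O_{ij}=S_{ij}\operatorname{polar}(B_{ij})V_{ij}^\top$.
>
> **Output:** $O=\sum_{i,j}O_{ij}$.

The pieces $O_{ij}$ have mutually orthogonal ranges and mutually orthogonal row spaces. Hence $\|O\|_{\rm op}\le1$. The server knows the gain $\langle M,O\rangle=\sum\|B_{ij}\|_*$. Each worker sends and receives $dRws\le ns$ numbers.

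We use two configurations.

- The **fixed protocol** has $R=1$, $a=s=\lfloor k/n\rfloor$, $w=\lfloor an/m\rfloor$, and $d=\lfloor m/a\rfloor$.
- The **adaptive protocol** has a parameter $\zeta\in(0,1/4)$ and
$$s=\lfloor(1-\zeta)k/n\rfloor,\quad w=\lceil\zeta s\rceil,\quad R=\lceil\zeta^{-2}\rceil,\quad a=s+Rw,\quad d=\lfloor n/a\rfloor.$$
It also runs the fixed protocol with budget $\lfloor\zeta k\rfloor$ and returns the direction with the larger gain.

### 3.2 Optimality Analysis

**Theorem 1 (One round).** *In regime (1), $\gamma_1/\sqrt p\to\kappa(\lambda)$. The fixed protocol attains this limit.*

**Theorem 2 (Adaptive protocols).** *In regime (1), $\gamma_\infty/\sqrt p\to1$. For fixed $\zeta$, the adaptive protocol uses $\lceil\zeta^{-2}\rceil$ rounds and has retention at least $(1-4\zeta-o(1))\sqrt p$.*

**Discussion.** For $m=n$ and $k=r^2$, Theorem 2 recovers the worst-case guarantee of exact leading singular bases without learning those bases. Theorem 1 shows that interaction is necessary for this. At equal retention, a one-round protocol needs $\kappa(\lambda)^{-2}$ times as many measurements. This factor is about $1.39$ for square layers and $1.07$ at aspect ratio four. Theorem 1 fails at $k=n$, as shown at the end of Appendix B.

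**Proof sketch.** For achievability, we lower bound the smallest singular value of a random row compression. This bound holds for every frame that the protocol can subsequently choose (Appendix A).

For impossibility, a Gaussian input gives the wrong constants, because its own spectrum is not flat. We use a slightly perturbed Haar matrix and must show that the decoder cannot exploit its orthogonality. For one round, two integrations by parts reduce the problem to a Gaussian matrix supported on the measured subspace. We prove that no such matrix asymptotically exceeds the Marchenko–Pastur nuclear norm (Appendix B).

An adaptive protocol can learn whole rows and columns, so its answers need not be close to independent Gaussians. We split each query into a part supported on heavily measured directions and a remainder. Carleman's inequality supplies a threshold at which these parts interact negligibly. Each remainder then contributes at most one unit to the squared norm of the clipped posterior mean (Appendix C).

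### 3.3 Communication Complexity

Let $f=N^{-1}\sum_jf_j$. Workers start from $M_j^0=\nabla f_j(X^0)$ and update
$$M_j^t=(1-\beta)M_j^{t-1}+\beta\nabla f_j(X^t;\xi_j^t).$$
Either protocol is applied to the average momentum with fresh rotations, and $X^{t+1}=X^t-\eta O^t$. The following conditions are also imposed in the analysis of AdaSC-Muon.

**Assumption 1.** *The gap $\Delta=f(X^0)-\inf f$ is finite, and $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$. Gradient samples are fresh, independent across workers, unbiased, and have Frobenius variance at most $\sigma^2$.*

**Proposition 1.** *Suppose Assumption 1 holds. Let $\gamma$ be the retention of the protocol, and let $b$ be the largest value of $Rw$ in its runs of Algorithm 1. For $\eta>0$ and $\beta\in(0,1]$,*
$$
\frac\gamma K\sum_{t<K}\mathbb E\|\nabla f(X^t)\|_*\le
\frac\Delta{K\eta}+\frac{L\eta}2+\frac{2L\eta(1-\beta)}\beta
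+(\gamma\sqrt n+2\sqrt b)\,\sigma\sqrt{\frac\beta N}. \tag{3}
$$

With exact gradients and $\beta=1$, average gradient norm $\varepsilon$ is reached after $\lceil2\Delta L/(\gamma\varepsilon)^2\rceil$ iterations. The corresponding communication bound for uncompressed Muon is $2mn\Delta L/\varepsilon^2$ numbers. The adaptive protocol matches it up to a factor $1+O(\zeta)+o(1)$. The fixed protocol multiplies it by $\kappa(\lambda)^{-2}+o(1)$.

With noise, we have $\gamma\asymp\sqrt p$ and $b=O(np)$, with constants depending on $\lambda$ and $\zeta$. Choose $\beta=\min\{1,cN\varepsilon^2/(n\sigma^2)\}$ and $\eta=c\gamma\varepsilon\beta/L$ for a small constant $c$. Then
$$
K=O\!\left(\frac1p\left[\frac{\Delta L}{\varepsilon^2}+\frac{n\Delta L\sigma^2}{N\varepsilon^4}\right]\right)
$$
iterations suffice. For $m=n$ and $k=r^2$, the prefactor is $(n/r)^2$. The prefactor of the same stochastic term in Anonymous (2026, Section 3.3) has order $(n/r)^3$.

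These are comparisons of upper bounds. Theorems 1 and 2 concern one call on an arbitrary momentum. Methods that accumulate information across iterations, such as EF21-Muon, can do better when the momentum changes slowly.

## 4 Conclusion

We determined the best worst-case Muon descent obtainable from $k$ linear measurements when $n\ll k\ll mn$, with and without adaptation. The results count exact real numbers and do not charge for rotations or latency. We report no experiments. The optimal constant for a fixed number $R\ge2$ of rounds remains open. So does the case of a fixed compression ratio, which includes the ranks used in the AdaSC-Muon experiments.

## Appendix A. Achievability in Theorems 1 and 2

Let $\mu(s,w)$ be the expected nuclear norm of an $s\times w$ standard Gaussian matrix. The Marchenko–Pastur theorem and uniform integrability give $\mu(s,w)\sim\kappa(\lambda')w\sqrt s$ when $w\to\infty$ and $w/s\to\lambda'\in(0,1]$.

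**Lemma 1.** *Let $X\in\mathbb R^{m\times n}$ satisfy $\sigma_j(X)\ge x_j\ge0$. Let $U$ be a uniform $m\times a$ frame, and let $S=S(U)$ be an $m\times s$ frame in its range. Let $V$ be an independent uniform $w$-frame in a fixed subspace containing the row space of $X$. Then*
$$
\mathbb E\|S^\top XV\|_*\ge
\frac{\|x\|_2-3\sqrt a\,\|x\|_\infty}{\sqrt m+\sqrt a}\cdot\frac{\mu(s,w)}{\sqrt n+\sqrt w}.
$$

*Proof.* Put $\nu=\min_{\|u\|=1}\|X^\top Uu\|$. A standard Gaussian $m\times a$ matrix factors as $G=U(G^\top G)^{1/2}$ with independent factors. Since $\mathbb E\|G\|_{\rm op}\le\sqrt m+\sqrt a$,
$$
(\sqrt m+\sqrt a)\,\mathbb E\nu\ge\mathbb E\min_{\|u\|=1}\|X^\top Gu\|
\ge\mathbb E\|\operatorname{Diag}(x)g\|-(\sqrt a+1)\|x\|_\infty .
$$
The last step reduces the singular values to $x$ and applies Gordon's (1985) min–max comparison, with $g$ a standard Gaussian vector. The Gaussian Poincaré inequality gives $\mathbb E\|\operatorname{Diag}(x)g\|\ge\|x\|_2-\|x\|_\infty$.

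If $\nu>0$, write $S^\top X=DY$, where $Y$ has orthonormal rows and the $s\times s$ matrix $D$ has smallest singular value at least $\nu$. Then $\|S^\top XV\|_*\ge\nu\|YV\|_*$. The same Gaussian factorization, applied to $V$, gives $\mu(s,w)\le(\sqrt n+\sqrt w)\,\mathbb E_V\|YV\|_*$. ∎

**The fixed protocol.** Its expected gain $\varphi(M)$ is a seminorm invariant under left and right rotations. Let $I_q$ be an $m\times n$ matrix with $q$ unit singular values and the others zero. Averaging a diagonal $M$ over signs of its last $n-q$ entries and permutations of its first $q$ entries gives
$$\varphi(M)\ge\frac{\varphi(I_q)}q\sum_{j\le q}\sigma_j(M).$$
Here $dw\sim n$ and $a\sim pm$. If $q/n$ stays bounded below, Lemma 1 gives $\varphi(I_q)\ge(\kappa(\lambda)-o(1))\sqrt{qnp}$. Thus, uniformly in $M$,
$$
\varphi(M)\ge(\kappa(\lambda)-o(1))\sqrt{np/q}\,\sum_{j\le q}\sigma_j(M). \tag{A.1}
$$
Taking $q=n$ proves achievability in Theorem 1.

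**The adaptive protocol.** Normalize $\|M\|_*=1$ and put $q=\lceil\zeta^3n\rceil$. If $\sum_{j\le q}\sigma_j(M)\ge2\zeta$, apply (A.1) with budget $\lfloor\zeta k\rfloor$. The auxiliary run has expected gain at least $(2\kappa(\lambda)-o(1))\sqrt p$, which eventually exceeds $\sqrt p$.

Otherwise, let $x_j=\sigma_{j+q}(M)$. Then $\|x\|_2\ge(1-2\zeta)/\sqrt n$ and $\|x\|_\infty\le1/q$. Since $a=o(n)$, we have $\sqrt a\|x\|_\infty=o(n^{-1/2})$.

Fix $i,j$ and condition on $V_{i1},\dots,V_{i,j-1}$. Let $\Pi$ project onto the orthogonal complement of their columns. Eventually its corank is at most $q$, so interlacing gives $\sigma_l(M\Pi)\ge x_l$. Under this conditioning, $S_{ij}$ is a function of $U_i$, and $V_{ij}$ is uniform in $\operatorname{range}(\Pi)$. Apply Lemma 1 to $M\Pi$ and sum over $i,j$. The expected gain is at least
$$
(1-2\zeta-o(1))\,\frac{dRw}{n}\,\kappa(\zeta)\sqrt{\frac sm}.
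$$
Now $dRw/n\ge1-\zeta-o(1)$, $\kappa(\zeta)\ge\sqrt{1-\zeta}$, and $s/m\sim(1-\zeta)p$. The gain is therefore at least $(1-4\zeta-o(1))\sqrt p$. Choosing the better run preserves the bound in both cases. ∎

## Appendix B. The Converse in Theorem 1

### B.1 Gaussian matrices on a subspace

**Lemma 2.** *Let $A_1,\dots,A_k\in\mathbb R^{m\times n}$ be orthonormal, and let the $g_i$ be independent standard Gaussians. For $\theta\in(0,1)$,*
$$
\frac{\mathbb E\|\sum_i g_iA_i\|_*}{\sqrt{nk}}\le\kappa(n/m)+\theta+c^{1/4},
\qquad c=\frac{4n}k\Big(1+\log\frac1\theta\Big).
$$

*Proof.* In this proof, write $\lambda=n/m$. Let $X=\sqrt{n/k}\sum g_iA_i$ and
$$u=u(t)=\frac1n\,\mathbb E\sum_j\frac{\sigma_j(X)^2}{\sigma_j(X)^2+t^2}.$$
Then $\mathbb E\|X\|_*/n=(2/\pi)\int_0^\infty u(t)\,dt$.

*An approximate resolvent equation.* Put
$$D=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix}=\sum g_iD_i,\qquad W=(tI+D)^{-1}.$$
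We have $\|W\|_{\rm op}\le1/t$. By the symmetry $D\mapsto-D$, the matrix $\overline W=\mathbb EW=t\,\mathbb E(t^2I-D^2)^{-1}$ is block diagonal and positive definite. After rotating the rows and columns of $X$, we may assume it is diagonal, with entries $v_a$.

Set $x_a=1-tv_a\in[0,1)$. These numbers sum to $nu$ over the $m$ row indices, and also over the $n$ column indices. Gaussian integration by parts in $I-tW=DW$ gives
$$
I-t\overline W=-\sum_iD_i\overline WD_i\overline W-\mathcal E,\qquad
\mathcal E=\sum_i\mathbb E\,D_i(W-\overline W)D_i(W-\overline W). \tag{B.1}
$$
Let $W'$ be the resolvent at a $\rho$-correlated copy of $g$. For $\|Y\|_{\rm op}\le1$, the Gaussian covariance identity gives
$$
\operatorname{tr}(\mathcal EY)=\int_0^1\sum_{i,j}\mathbb E\operatorname{tr}(D_iWD_jWD_iW'D_jW'Y)\,d\rho .
$$
With $T=\sum_iD_i\otimes D_i$ and $\mathsf F$ the tensor swap, the sum of traces equals
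$$\operatorname{tr}\big[\mathsf F\,T(W\otimes W')\,T(W\otimes W'Y)\big].$$
Its absolute value is at most $\|T\|_F^2/t^4=4n^2/(kt^4)$. Hence $\|\mathcal E\|_*\le4n^2/(kt^4)$.

Define $s_{ab}=\sum_i(D_i)_{ab}^2$, $\omega_{ab}=s_{ab}v_av_b$, and $y_a=\sum_b\omega_{ab}$. The diagonal of (B.1) yields
$$\sum_a|x_a-y_a|\le\frac{4n^2}{kt^4}. \tag{B.2}$$

*Optimizing over variances.* Let $H(x)=-\log(1-(1-\theta)x)$. On $[0,1]$, it takes values in $[0,\log(1/\theta)]$, and $xH(x)$ is convex. Also,
$$s_{ab}\ge t^2\omega_{ab}\,e^{H(x_a)+H(x_b)}.$$
Sum over row indices $a$ and column indices $b$, noting that $\sum s_{ab}=n$. Bounding the exponential below by its tangent at $z=H(\lambda u)+H(u)$ gives
$$
n\ge t^2e^z\Big[\sum_ay_a\big(H(x_a)-H(\lambda u)\big)+\sum_by_b\big(1+H(x_b)-H(u)\big)\Big].
$$
By (B.2), replacing $y$ with $x$ changes the bracket by at most $nc/t^4$. The row and column averages of $x$ are $\lambda u$ and $u$. By Jensen's inequality for $xH(x)$, the modified bracket is at least $nu$. Therefore
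$$
t^2(u-c/t^4)\le\big(1-(1-\theta)u\big)\big(1-\lambda(1-\theta)u\big).
$$
If $v=(1-\theta)u-c/t^4$ is positive, this implies $t^2v\le(1-v)(1-\lambda v)$, so $v\le u_\lambda(t)$. In all cases,
$$(1-\theta)u(t)\le u_\lambda(t)+\min\{1,c/t^4\}.$$
Integrate, and use (2) and $\mathbb E\|X\|_*\le n$. ∎

### B.2 Noisy measurements of a Haar matrix

Let $U$ be Haar on $O(m)$, with $m\ge2$, and put $Z=\sqrt m\,U$. Write $Z_0$ for the first $n$ columns of $Z$. We pad $m\times n$ matrices with zero columns when necessary. The map $J(A)=UA^\top U$ is a self-adjoint isometry of $\mathbb R^{m\times m}$.

Consider observations
$$
y_\alpha=\langle C_\alpha,Z\rangle+\delta(g_\alpha+g'_\alpha),\qquad 0<\delta\le1. \tag{B.3}
$$
The noises are independent standard Gaussians, independent of $Z$. Each $C_\alpha\in\mathbb R^{m\times n}$ may depend on earlier observations, and $\sum\|C_\alpha\|_F^2=k$. Define
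$$B=\sum g_\alpha C_\alpha,\qquad B'=\sum g'_\alpha C_\alpha,\qquad \mathcal S=\mathbb E\sum\langle C_\alpha,U\rangle^2.$$
Orthogonality of martingale increments gives $\mathbb E\|B\|_F^2=\mathbb E\|B'\|_F^2=k$ and $\mathbb E\langle U,B\rangle^2=\mathcal S$.

**Lemma 3.** *For every bounded measurable $F=F(y)\in\mathbb R^{m\times n}$,*
$$
(1-1/m)\,\mathbb E\langle Z,F\rangle=\delta^{-1}\mathbb E\langle B-JB,F\rangle. \tag{B.4}
$$
*If $\|F\|_{\rm op}\le\theta$, then also*
$$
(m-1)\,|\mathbb E\langle JB,F\rangle|\le\frac{2\theta k\sqrt m}\delta+\big(\mathbb E\|F\|_F^2\big)^{1/2}\big(\sqrt k+\sqrt{n\mathcal S}\big). \tag{B.5}
$$

*Proof.* Let $\Omega_{ab}=e_ae_b^\top-e_be_a^\top$. For smooth $\psi$, Haar invariance shows that the derivative of $\psi(U)\langle A,\Omega_{ab}U\rangle$ along $\Omega_{ab}U$ has mean zero. Sum over $a<b$, using
$$\sum\Omega_{ab}^2=-(m-1)I,\qquad \sum\langle A,\Omega_{ab}U\rangle\,\Omega_{ab}U=A-JA.$$
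This gives $(m-1)\mathbb E[\langle A,U\rangle\psi]=\mathbb E\,D\psi[A-JA]$. Rescaling and applying it to the entries of a smooth matrix function $\Phi$, we obtain
$$
(1-1/m)\,\mathbb E\langle Z,\Phi(Z)\rangle=\mathbb E\operatorname{Tr}\big[D\Phi(Z)(I-J)\big], \tag{B.6}
$$
where $\operatorname{Tr}$ is the trace of a linear map on matrices.

Given $(Z,g')$, the density of $y$ is a product of Gaussian transition densities. For fixed $y$, the queries are fixed, so the gradient in $Z$ of the log density is $B/\delta$. Thus $\Phi(Z)=\mathbb E[F\mid Z]$ satisfies $D\Phi[A]=\delta^{-1}\mathbb E[\langle B,A\rangle F\mid Z]$. Equation (B.6) gives (B.4).

Given $(Z,g)$ instead, both $F$ and $B$ are functions of $y$, and the gradient of the log density is $B'/\delta$. Apply (B.6) to $\Phi(Z)=\mathbb E[FZ^\top B\mid Z]$. We have $\langle Z,FZ^\top B\rangle=m\langle JB,F\rangle$. The maps $A\mapsto FA^\top B$ and $A\mapsto F(JA)^\top B$ have traces $\langle F,B\rangle$ and $\langle F,U\rangle\langle U,B\rangle$. Hence
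$$
(m-1)\mathbb E\langle JB,F\rangle=\mathbb E\Big[\delta^{-1}\langle B'-JB',FZ^\top B\rangle+\langle F,B\rangle-\langle F,U\rangle\langle U,B\rangle\Big].
$$
Cauchy–Schwarz and $|\langle F,U\rangle|\le\sqrt n\|F\|_F$ give (B.5). ∎

**A common reduction.** Consider any protocol with retention $\gamma\ge0$. By Gram–Schmidt and padding, we may assume that it makes exactly $k$ orthonormal queries $A_t$. Give it the input $M=Z_0+\tau G$, where $G$ is an independent standard Gaussian matrix.

Jensen's inequality gives $\mathbb E\|M\|_*\ge n\sqrt m$. Even for adaptive queries, the numbers $\langle A_t,G\rangle$ are independent standard Gaussians, independent of $Z$. Given them, $Z$, and the seed, the mean of $G$ is $\sum\langle A_t,G\rangle A_t$. Thus $\mathbb E\langle G,O\rangle\le\sqrt{nk}$, and
$$
\frac\gamma{\sqrt p}\le\frac{\mathbb E\langle Z,O\rangle}{\sqrt{nk}}+\tau. \tag{B.7}
$$
It suffices to bound the right side uniformly over deterministic protocols.

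### B.3 Completing the proof

For one round, take $\tau=\sqrt2\delta$ and $C_\alpha=A_\alpha$. Let $P$ project onto the span of the queries. Now $B$ is independent of $U$, and $\mathcal S=k/m$.

**The measured component.** Chatterjee and Meckes (2008, Section 4) prove that, for orthonormal $A_i$, the vector $(\langle A_i,Z\rangle)_{i\le k}$ is within Euclidean Wasserstein-1 distance $\sqrt2k/(m-1)$ of a standard Gaussian vector. The nuclear norm on $m\times n$ matrices is $\sqrt n$-Lipschitz. With Lemma 2, this gives
$$
\mathbb E\langle Z,PO\rangle\le\mathbb E\|PZ\|_*\le\mathbb E\|B\|_*+\frac{\sqrt{2n}\,k}{m-1}\le(\kappa(\lambda)+o(1))\sqrt{nk}.
$$

**The unmeasured component.** Since $PB=B$, equation (B.4) gives
$$
(1-1/m)\,\mathbb E\langle Z,O-PO\rangle=\delta^{-1}\big(\mathbb E\langle PJB,O\rangle-\mathbb E\langle JB,O\rangle\big).
$$
By (B.5), $|\mathbb E\langle JB,O\rangle|\le8k/(\delta\sqrt m)$.

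The fourth-moment formula for Haar matrices sums over pairings of the four row indices and of the four column indices (Collins and Śniady, 2006). The weight is $(m+1)/[m(m-1)(m+2)]$ when the two pairings agree, and $-1/[m(m-1)(m+2)]$ otherwise. In $\mathbb E\langle A_i,JA_j\rangle^2$, every contraction is a product of traces of length two or four, bounded by $\|A_i\|_F^2\|A_j\|_F^2=1$. Therefore
$$
\mathbb E\|PJB\|_F^2=\sum_{i,j}\mathbb E\langle A_i,JA_j\rangle^2\le\frac{3(m+3)k^2}{m(m-1)(m+2)}\le\frac{8k^2}{m^2}.
$$
Combining these estimates,
$$\mathbb E\langle Z,O-PO\rangle\le22\,\delta^{-2}\sqrt p\,\sqrt{nk}.$$
Equation (B.7) now gives $\limsup\gamma_1/\sqrt p\le\kappa(\lambda)+\sqrt2\delta$. Let $\delta\to0$. ∎

**The boundary $k=n$.** Let $m=n$ be even. In random bases, project onto block diagonal matrices with blocks $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$ and take the polar factor. This subspace has dimension $n$ and contains its polar factors. The averaging argument of Appendix A reduces the worst case to orthogonal $M$. The normal approximation above then gives retention divided by $\sqrt p$ tending to $\mathbb E\chi_2/\sqrt2=\sqrt\pi/2>8/(3\pi)$.

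## Appendix C. The Converse in Theorem 2

### C.1 Heavily measured directions

Let $A_1,\dots,A_k$ be orthonormal, put $\Lambda_t=\sum_{j\le t}A_jA_j^\top$, and fix a threshold $\ell$. Construct decreasing orthogonal projections $P_t$ as follows. Start from $P_0=I$, and at time $t$ set $P=P_{t-1}$. While $\|P\Lambda_tP\|_{\rm op}>\ell$, remove a leading unit eigenvector of $P\Lambda_tP$ from the range of $P$. Call the result $P_t$.

Construct $Q_t$ in the same way from the matrices $A_j^\top A_j$. Let $\rho(\ell)$ be the total number of vectors removed on both sides.

**Lemma 4.** *Both $\sum_tP_tA_tA_t^\top P_t$ and $\sum_tQ_tA_t^\top A_tQ_t$ have squared Frobenius norm at most $2\ell k$. For every $\ell_0>0$,*
$$\sum_{j\ge1}2^j\ell_0\,\rho(2^j\ell_0)\le11k.$$

*Proof.* Since $P_jP_t=P_t$ for $j\le t$, the first squared norm is at most
$$2\sum_t\operatorname{tr}(P_t\Lambda_tP_tA_tA_t^\top)\le2\ell k.$$
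The second is bounded in the same way.

Suppose $x_1,\dots,x_q$ are removed on the left, at times $t_1\le\dots\le t_q$ and with eigenvalues $\nu_j>\ell$. For $i>j$, we have $x_i^\top\Lambda_{t_j}x_j=0$. Let $X=[A_1\ \cdots\ A_k]$, and obtain $X_t$ by zeroing the blocks after $t$.

The vectors $w_j=X_{t_j}^\top x_j/\sqrt{\nu_j}$ are orthonormal. The matrix $(x_i^\top Xw_j)$ is triangular with diagonal entries $\sqrt{\nu_j}$. Its determinant is at most $\prod_{j\le q}\sigma_j(X)$. Thus $G_q>\ell$, where $G_j$ is the geometric mean of the $j$ largest eigenvalues of $\Lambda_k$.

The sequence $G_j$ is nonincreasing, so $q\le\#\{j:G_j>\ell\}$. Summing $\ell q$ over the dyadic thresholds gives at most $2\sum_jG_j$. Carleman's inequality states that $\sum_jG_j\le e\operatorname{tr}\Lambda_k=ek$. The two sides together contribute at most $4ek\le11k$. ∎

### C.2 Splitting the queries

Fix $\delta\in(0,1]$ and an integer $h\ge1$. Consider a deterministic adaptive protocol in (B.7), with $\tau=2\delta$. We may assume $k\ge n$. By Lemma 4, there is a deterministic $\ell\in\{2^jk/n:1\le j\le h\}$ for which $\rho=\rho(\ell)$ satisfies
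$$\mathbb E\rho\le\frac{11k}{h\ell}\le\frac{11n}h. \tag{C.1}$$
Replace query $A_t$ by the two queries
$$C_{2t-1}=P_tA_tQ_t,\qquad C_{2t}=A_t-P_tA_tQ_t,$$
observed as in (B.3). They depend only on earlier answers, and their squared norms sum to one. The sum of the two observations is $\langle A_t,Z\rangle$ plus fresh noise of variance $4\delta^2$. The original protocol can therefore be simulated from these observations.

Let $\widehat Z=\mathbb E[Z_0\mid y]$ in the split experiment. Then $\mathbb E\langle Z,O\rangle\le\mathbb E\|\widehat Z\|_*$. Taking $F=\widehat Z$ in (B.4) and applying Cauchy–Schwarz gives
$$\mathbb E\|\widehat Z\|_F^2\le16k/\delta^2. \tag{C.2}$$
Write $B=B_{\rm light}+B_{\rm heavy}$, summing over odd and even indices respectively. We record three properties.

**(i) The heavy part has low rank.** Since $P_kB_{\rm heavy}Q_k=0$, its rank is at most $\rho$. Also $\mathbb E\|B_{\rm heavy}\|_F^2\le k$.

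The projection of $U$ onto the removed rows and columns has squared norm at most $\rho$, so $\langle C_{2t},U\rangle^2\le\rho$. Bessel's inequality gives $\sum_t\langle A_t,U\rangle^2\le n$. Hence
$$\mathcal S\le2n+3k\,\mathbb E\rho. \tag{C.3}$$

**(ii) The light part has a small fourth moment.** Write $E_t=C_{2t-1}$ and $X_t=\sum_{j\le t}g_{2j-1}E_j$. Expanding the fourth power gives
$$
\mathbb E\|X_t\|_{S_4}^4-\mathbb E\|X_{t-1}\|_{S_4}^4\le2\,\mathbb E\|X_{t-1}^\top E_t\|_F^2+4\,\mathbb E\|X_{t-1}E_t^\top\|_F^2+3.
$$
The sequence $X_t$ is a martingale, and $E_t$ is predictable. Conditionally on the past at time $t-1$, the mean of $X_kX_k^\top$ dominates $X_{t-1}X_{t-1}^\top$. With $Q=\mathbb E\|X_k\|_{S_4}^4$, Lemma 4 therefore gives
$$
\sum_t\mathbb E\|X_{t-1}^\top E_t\|_F^2\le\mathbb E\operatorname{tr}\Big(X_kX_k^\top\sum_tP_tA_tA_t^\top P_t\Big)\le\sqrt{2\ell kQ}.
$$
The transposed sum obeys the same bound. Thus $Q\le6\sqrt{2\ell kQ}+3k$, and
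$$\mathbb E\|B_{\rm light}\|_{S_4}^4\le78\,\ell k. \tag{C.4}$$

**(iii) Each light query contributes at most one.** Put $z_\alpha=\langle C_\alpha,Z\rangle$, $\widehat z_\alpha=\mathbb E[z_\alpha\mid y]$, and $\xi_\alpha=\delta(g_\alpha+g'_\alpha)$. Then $\mathbb E\xi_\alpha z_\alpha=0$ and $\widehat z_\alpha-z_\alpha=\xi_\alpha-\mathbb E[\xi_\alpha\mid y]$. By symmetry between $g_\alpha$ and $g'_\alpha$,
$$
2\delta\,\mathbb E g_\alpha\widehat z_\alpha=\mathbb E\,\xi_\alpha(\widehat z_\alpha-z_\alpha)=\mathbb E\operatorname{Var}(\xi_\alpha\mid y)\le2\delta^2.
$$
Summing over the $k$ odd indices,
$$\delta^{-1}\mathbb E\langle B_{\rm light},\widehat Z\rangle\le k. \tag{C.5}$$

### C.3 Completing the proof

Set $\theta^2=\ell\sqrt h$. Obtain $F$ from $\widehat Z$ by replacing each singular value $\sigma$ with $\min\{\sigma,\theta\}$. Then $\|F\|_F^2\le\langle\widehat Z,F\rangle$. Equations (B.4) and (C.5) give
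$$
(1-1/m)\,\mathbb E\|F\|_F^2\le k+\delta^{-1}\mathbb E\Big[\langle B_{\rm light},F-\widehat Z\rangle+\langle B_{\rm heavy},F\rangle-\langle JB,F\rangle\Big].
$$
We bound the three remaining terms.

First, $\|\widehat Z-F\|_{S_{4/3}}^{4/3}\le\theta^{-2/3}\|\widehat Z\|_F^2$. Hölder's inequality, (C.2), and (C.4) give
$$
\mathbb E|\langle B_{\rm light},F-\widehat Z\rangle|\le(78\ell k)^{1/4}(16k/\delta^2)^{3/4}\theta^{-1/2}\le C\delta^{-3/2}h^{-1/8}k.
$$
Second, the rank bound and (C.1) give
$$
\mathbb E|\langle B_{\rm heavy},F\rangle|\le\theta\sqrt{k\,\mathbb E\rho}\le Ch^{-1/4}k.
$$
Third, (B.5) and (C.1)–(C.3) give
$$
|\mathbb E\langle JB,F\rangle|\le\frac{Ck}\delta\left(\frac\theta{\sqrt m}+\frac1m+\frac1{\sqrt k}+\frac1{\sqrt h}\right).
$$
For fixed $h$, we have $\theta^2/m\le2^h\sqrt h\,p\to0$. Hence, uniformly over protocols,
$$\mathbb E\|F\|_F^2\le\big(1+C\delta^{-5/2}h^{-1/8}+o(1)\big)k.$$

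Finally, $\|\widehat Z\|_*\le\sqrt n\|F\|_F+\|\widehat Z\|_F^2/\theta$. Since $\ell\ge k/n$, the last term has expectation at most $16\delta^{-2}h^{-1/4}\sqrt{nk}$. Substitution into (B.7) yields
$$
\limsup\frac{\gamma_\infty}{\sqrt p}\le\big(1+C\delta^{-5/2}h^{-1/8}\big)^{1/2}+16\delta^{-2}h^{-1/4}+2\delta.
$$
Let $h\to\infty$, and then $\delta\to0$. Together with Appendix A, this proves Theorem 2. ∎

## Appendix D. Proof of Proposition 1

We use the standard momentum decomposition, as in Anonymous (2026). The average momentum is $\overline M^t=\nabla f(X^t)+D^t+\Xi^t$, where
$$D^t=\sum_{i=1}^t(1-\beta)^{t-i+1}\big(\nabla f(X^{i-1})-\nabla f(X^i)\big)$$
and $\Xi^t$ is the sum of the averaged sampling errors with weights $\beta(1-\beta)^{t-i}$. Smoothness and orthogonality of the errors give
$$\|D^t\|_*\le\frac{L\eta(1-\beta)}\beta,\qquad \mathbb E\|\Xi^t\|_F\le\sigma\sqrt{\frac\beta N}.$$

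In a run of Algorithm 1, let $V_i=[V_{i1}\ \cdots\ V_{iR}]$. The output is block diagonal in the frames $U_i,V_i$, with blocks of operator norm at most one. For fixed $\Xi$, it follows that
$$
\mathbb E|\langle\Xi,O\rangle|\le\sum_i\mathbb E\|U_i^\top\Xi V_i\|_*\le d\sqrt{Rw}\sqrt{\frac{aRw}{mn}}\,\|\Xi\|_F\le\sqrt b\,\|\Xi\|_F.
$$
Choosing between two runs at most doubles this bound. Averaging over the fresh rotations,
$$
\mathbb E\langle\nabla f(X^t),O^t\rangle\ge\gamma\|\nabla f(X^t)\|_*-2\|D^t\|_*-(\gamma\sqrt n+2\sqrt b)\|\Xi^t\|_F.
$$
Insert this into $f(X^{t+1})\le f(X^t)-\eta\langle\nabla f(X^t),O^t\rangle+L\eta^2/2$. Taking expectations and summing over $t<K$ gives (3). ∎
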